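\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\g}{\,\vert\,}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Overall Objective Priors from Averages of Right-Haar Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with a large symmetry group can have many right-Haar priors, and it is
natural to seek an overall objective prior by averaging them. We show that the
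outcome is governed by a universal threshold. Consider a regular model with a
transitive symmetry group, under a separation condition that holds for the usual
right-Haar priors of reductive and affine groups. A nontrivial power mean of
order $\alpha$ has smaller risk than each of these priors, at every parameter
value, if $\alpha<1/2$. It has larger risk everywhere if $\alpha>1/2$. Both
statements hold exactly, beyond a sample size that depends on neither the
parameter nor the weights. They apply to Kullback--Leibler prediction and to
smooth, uniformly convex invariant losses of polynomial growth. In particular,
geometric averaging gains and arithmetic averaging loses. For a $p$-variate
normal covariance matrix under Stein's loss, we prove these two conclusions for
$n\ge Cp$ degrees of freedom, with $C$ an absolute constant. For $p=2$ and the
same loss, the overall prior recommended by Berger, Bernardo and Sun is minimax
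and dominates the right-Haar priors for every $n\ge2$.
\end{abstract}

\section{Introduction}

\subsection{The problem}

An overall objective prior is a single default prior meant to serve all the uses
of a model, including prediction \citep{BBS15}. When a group acts transitively
on the parameter, the standard candidate is the right-Haar prior. It produces
best equivariant procedures, and these are typically minimax
\citep{ES02,LB04}. The difficulty is that the group need not be unique. If the
full symmetry group contains many conjugate transitive subgroups, each supplies
a right-Haar prior, and nothing in the model favors one over another.

\begin{example}\label{ex.biv}
{\bf Bivariate normal distribution.} The two orderings of the variables give the
right-Haar priors $\pi_i=\sigma_i^{-2}(1-\rho^2)^{-1}$, $i=1,2$. Their
arithmetic and geometric averages are
\begin{equation}\label{eq.AG}
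\pi^A=\frac{\sigma_1^{-2}+\sigma_2^{-2}}{2(1-\rho^2)},\qquad
\pi^G=\frac{1}{\sigma_1\sigma_2(1-\rho^2)} .
\end{equation}
Drawing on \citet{SB07} and \citet{BS08}, \citet{BBS15} report that $\pi^A$
performs worse than either of its ingredients, and they recommend $\pi^G$ as the
overall prior. They regard the contrast as a curiosity, and tentatively infer
that improper priors should be averaged geometrically.
\end{example}

\begin{example}\label{ex.cauchy}
{\bf Cauchy distribution.} If $x$ is Cauchy with location $\mu$ and scale
$\sigma$, then $1/(x-b)$ is also Cauchy for each real $b$ \citep{McC92}. The
location-scale prior for the transformed data, written in the original
parameters, is $\sigma^{-1}\{(\mu-b)^2+\sigma^2\}^{-1}$. The familiar prior
$\sigma^{-1}$ is therefore one member of a circle of right-Haar priors.
\end{example}

We ask whether the contrast in Example~\ref{ex.biv} reflects a general law, and
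which averages improve on the priors being averaged.

\subsection{Background}

\subsubsection{Averages of priors and averages of procedures}

A geometric average is insensitive to the normalizing constants of improper
priors \citep{BBS15}, and it preserves posterior propriety \citep{DL15}. These
properties say nothing about the quality of the resulting inferences.

One can instead average the procedures that the right-Haar priors produce. For a
convex loss this lowers the risk, by Jensen's inequality. \citet{Tak84} improved
the minimax covariance estimator of \citet{JS61} in this way, and \citet{GH15}
did the same for array data. The construction does not supply a prior or a joint
Bayesian analysis. Nor does Jensen's inequality carry over to averages of
priors, as $\pi^A$ shows.

\subsubsection{Risk expansions}

Second-order comparisons of priors go back to \citet{Bro79} for estimation, and
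to \citet{Har98} and \citet{Kom06} for prediction. In Komaki's form, a prior
with density $f$ relative to the Jeffreys prior changes the predictive risk by
$2n^{-2}\Delta\sqrt f/\sqrt f+o(n^{-2})$, where $\Delta$ is the Laplacian of the
information metric. For the Wishart model, \citet{OK23} show that $\sqrt f$ is
an eigenfunction when $f$ is right-Haar. The leading term in our general theorem
can be read off from such expansions, and the square root explains the threshold
$1/2$.

The expansions do not imply dominance at any sample size. In
Example~\ref{ex.biv}, the leading gain of $\pi^G$ is proportional to
$(1-\rho^2)/n^2$, so even a uniform remainder of order $n^{-3}$ could reverse
its sign near $\rho=\pm1$. The closest exact result that we know is due to
\citet{Kom09}. He constructed an orthogonally invariant prior that dominates the
right-Haar prior for prediction in the $2\times2$ Wishart model.

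\subsection{Three results on averaging}

\subsubsection{General invariant models}

Under regularity and separation conditions, Theorem~\ref{th.general} shows that
the risk of a power mean of order $\alpha$ exceeds the common risk of the
right-Haar priors by
\[
\Big\{\alpha-\frac12+O(n^{-1/10})\Big\}\frac{v_\alpha(\theta)}{n^2}.
\]
Here $v_\alpha(\theta)$ measures the disagreement among the averaged priors at
$\theta$. The essential point is that the remainder is itself proportional to
$v_\alpha(\theta)$, uniformly in $\theta$ and in the weights. For
$\alpha\ne1/2$, one finite sample size thus settles the comparison everywhere,
for all weights at once. The result covers prediction and smooth, uniformly
convex invariant losses of polynomial growth. It needs neither conjugacy nor a
sufficient statistic.

\subsubsection{Normal models of high dimension}

The sample size in the general theorem depends on the model in an unspecified
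way. For a normal covariance matrix under Stein's loss, Theorem~\ref{th.normal}
shows that $n\ge Cp$ suffices, although there are of order $p^2$ parameters. In
this range every nontrivial geometric average is minimax and dominates the
right-Haar priors, and every nontrivial arithmetic average is dominated by them.

\subsubsection{The bivariate normal model}

For $\pi^G$ itself and Stein's loss, Theorem~\ref{th.biv} proves dominance for
every $n\ge2$.

\subsection{Outline of the paper}

Section~\ref{sec.general} treats general invariant models, with the Cauchy,
normal and Student models as examples. Sections~\ref{sec.normal}
and~\ref{sec.biv} treat the multivariate and bivariate normal problems.
Section~\ref{sec.disc} discusses the scope of the results.

\section{Averaging in invariant models}\label{sec.general}

\subsection{The model and the priors}

Let $x_1,\ldots,x_n$ be a random sample from a positive density $p(x\g\theta)$,
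where $\theta$ ranges over a connected $d$-dimensional manifold $\Theta$. A Lie
group $G$ acts measurably on the sample space, and smoothly and transitively on
$\Theta$, so that $gx\sim p(\cdot\g g\theta)$ when $x\sim p(\cdot\g\theta)$. The
stabilizer $K$ of a base point $o$ is assumed compact.

Distances, gradients and covariant derivatives refer to the Fisher information
metric, and $d\theta$ denotes its volume, the Jeffreys prior. The metric is
invariant. It is therefore complete, with bounded curvature and at most
exponential volume growth. Write $r=r(\theta)$ for the distance from $o$. Our
regularity conditions are as follows.

\begin{itemize}
\item[(C1)] The function $\log p(x\g\theta)$ is three times continuously
differentiable in $\theta$. The score has mean zero, and its covariance is
positive definite and equals the expected negative Hessian. Let $M_\theta(x)$ be
the supremum of the norms of the first three derivatives over the ball of radius
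$r_0$ about $\theta$. For some $r_0>0$,
$\sup_{r(\theta)\le r_0}\E_\theta M_o^j<\infty$ for all $j$.
\item[(C2)] For some $c>0$, the affinity
$\cA(\theta)=\int\{p(x\g\theta)p(x\g o)\}^{1/2}dx$ is at most
$\exp\{-c\min(r^2,r)\}$.
\end{itemize}
Conditions such as (C2) are familiar from \citet{IH81}. We take $r_0$ below the
injectivity radius, and identify $\theta$ with its vector of normal coordinates
when $r\le r_0$.

Let $H$ be a closed subgroup that acts transitively on $\Theta$. Its right-Haar
prior has the form $e^{u(\theta)}d\theta$, where $u$ is smooth, $u(o)=0$, and
$u(h\theta)-u(\theta)$ is free of $\theta$ for $h\in H$. In particular,
$|\nabla u|$ is constant. Since $G=KH$, the right-Haar priors of the conjugates
of $H$ correspond to the functions $u(k^{-1}\theta)$, $k\in K$. Index the
distinct functions of this form as $\{u_b:b\in\cB\}$. These are the right-Haar
priors to be averaged. The separation condition is

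\begin{itemize}
\item[(C3)] The vectors $\nabla u_b(o)$, $b\in\cB$, are distinct.
\end{itemize}

Condition (C3) holds if $G=KAN$ is the Iwasawa decomposition of a real reductive
group and $H=AN$. Indeed, the differential of $u$ at $o$ is then, up to sign, the
sum of the positive restricted roots with multiplicities. This element is
regular, so its stabilizer in $K$ centralizes $A$ and normalizes $N$
\citep[Chapters VI and VII]{Kna02}, and hence fixes $u$. The condition persists
when translations are added to $GL(p)$ to form the affine group, because $u$
then changes only by a multiple of the logarithm of the determinant.

For a probability measure $\nu$ on $\cB$, define the power mean
$\pi_\alpha(d\theta)=e^{\bar u_\alpha(\theta)}d\theta$ by
\[
\bar u_\alpha=\frac1\alpha\log\int e^{\alpha u_b}\,\nu(db)\quad(\alpha\ne0),
\qquad \bar u_0=\int u_b\,\nu(db).
\]
The geometric average is $\pi_0$ and the arithmetic average is $\pi_1$. Other
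normalizations of the right-Haar priors are absorbed into $\nu$. We call the
average \emph{nontrivial} if $\nu$ is not a point mass.

\subsection{The risk of a power mean}

We consider two kinds of decision problem.
\begin{itemize}
\item[(P)] \emph{Prediction.} The loss is the Kullback--Leibler divergence
$\int p(y\g\theta)\log\{p(y\g\theta)/\hat p(y)\}\,dy$ of a predictive density
$\hat p$ for a new observation. Put $J=I$.
\item[(E)] \emph{Estimation.} The loss $L(\theta,a)\ge0$ is smooth and invariant
on $\Theta\times\Theta$, with $L(\theta,\theta)=0$. Its Hessian in $a$ is
bounded below by a positive constant. Its first three derivatives in $a$ grow at
most polynomially in the distance from $\theta$ to $a$. Let $J$ be the Hessian
in $a$ at $a=\theta$.
\end{itemize}
Let $R_n(\theta,\pi)$ be the frequentist risk of the Bayes rule for $\pi$. By
invariance, all the right-Haar priors have the same constant risk $R_n^H$. With
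local weights $\nu_\theta(db)\propto e^{\alpha u_b(\theta)}\nu(db)$, define the
\emph{dispersion}
\[
v_\alpha(\theta)=\int\big\langle\nabla u_b-\nabla\bar u_\alpha,\,
J(\nabla u_b-\nabla\bar u_\alpha)\big\rangle(\theta)\;\nu_\theta(db).
\]
By (C3) and invariance, the dispersion of a nontrivial average is positive
everywhere.

\begin{theorem}\label{th.general}
Assume (C1)--(C3), and fix a problem of type (P) or (E) and a number
$\alpha_0>0$. There are constants $n_0$ and $C$ such that, for all $n\ge n_0$,
$|\alpha|\le\alpha_0$, $\nu$ and $\theta$, the posterior under $\pi_\alpha$ is
almost surely proper and
\[
\Big|R_n(\theta,\pi_\alpha)-R_n^H-\Big(\alpha-\frac12\Big)
\frac{v_\alpha(\theta)}{n^2}\Big|\le
\frac{C}{n^{1/10}}\,\frac{v_\alpha(\theta)}{n^2}.
\]
\end{theorem}

\begin{corollary}\label{cor.general}
Under the same assumptions, let $\alpha\ne1/2$. There is an $n_1$ such that, for
all $n\ge n_1$, every nontrivial power mean of order $\alpha$ and every
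$\theta$,
\[
R_n(\theta,\pi_\alpha)<R_n^H\ \text{ if }\alpha<1/2,\qquad
R_n(\theta,\pi_\alpha)>R_n^H\ \text{ if }\alpha>1/2 .
\]
In problem (P), the same $n_1$ serves for joint prediction of any number of
future observations.
\end{corollary}

The last assertion holds because the risk of a joint Bayesian predictive density
is a sum of one-step risks. For $\alpha<1/2$ and $n\ge n_1$, the average is
minimax whenever the right-Haar priors are.

\subsection{Proof of Theorem \ref{th.general}}

The idea is to regard the risk as a function of the logarithm of the prior, and
to expand it about the geometric average. The linear term cancels exactly on
averaging over $b$. The first lemma will make all the remaining terms
proportional to the dispersion.

\begin{lemma}\label{lem.compare}
Let $a=\nabla u_b(o)-\nabla u_{b'}(o)$. For a constant $C$ free of $b$ and $b'$,
\[
|u_b-u_{b'}|\le C|a|\,re^{Cr}\ \text{ on }\Theta,\qquad
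|u_b-u_{b'}-a^t\theta|\le C|a|\,r^2\ \text{ for }r\le r_0 .
\]
\end{lemma}

\begin{proof}
If $|a|$ is bounded away from zero, both bounds follow from the constancy of
$|\nabla u_b|$ and the compactness of $K$. By (C3), the map
$b\mapsto\nabla u_b(o)$ identifies $\cB$ with an orbit of $K$, which is a
compact embedded submanifold of the tangent space. For small $|a|$ we can
therefore write $u_{b'}=u_b\circ\exp X$, with $X$ in the Lie algebra of $K$ and
$|X|\le C|a|$. The second bound follows from the smoothness of
$(k,\theta)\mapsto u(k^{-1}\theta)$.

The vector field generated by $X$ vanishes at $o$ and is a Jacobi field along
each geodesic from $o$. Since the curvature is bounded, its length is at most
$C|X|re^{Cr}$. Its flow preserves $r$, and integrating $\nabla u_b$ along the
flow gives the first bound.
\end{proof}

In the rest of this subsection the data come from $p(\cdot\g o)$. Write $\Pi_u$
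for the posterior under $e^ud\theta$, $\Pi_u f$ for a posterior expectation, and
$R(u)$ for the risk at $o$. Set $\eps=n^{-9/20}$, and call a quantity
\emph{negligible} if it is $O(n^{-j})$ for every $j$.

\begin{lemma}\label{lem.tails}
Fix $c$ and $j$. For large $n$, uniformly over $|u|\le cr$, the posterior is
almost surely proper, $\E(\Pi_ue^{cr})^j$ is bounded, and
$\E\,\Pi_u(e^{cr}1_{\{r>\eps\}})$ is negligible.
\end{lemma}

\begin{proof}
Let $Z(\theta)=\prod_ip(x_i\g\theta)/p(x_i\g o)$ and $D=\int Z\,d\theta$. We have
$Z\ge Z(\theta)/e$ on the ball about $\theta$ of radius
$\min\{r_0,1/\sum_iM_\theta(x_i)\}$. Hence, with
$W_\theta=C\{1+\sum_iM_\theta(x_i)\}^d\ge1$,
\begin{equation}\label{eq.local}
Z(\theta)\le W_\theta D,\qquad Z(\theta)^{1/2}\le W_\theta\int Z^{1/2}.
\end{equation}
Two applications of the Cauchy--Schwarz inequality, together with invariance,
give
\begin{equation}\label{eq.aff}
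\E\{Z(\theta)^{1/2}W_oW_\theta\}\le
\cA(\theta)^{n/2}\,(\E_oW_o^4\;\E_\theta W_\theta^4)^{1/4}
\le Cn^{2d}\cA(\theta)^{n/2}.
\end{equation}
By \eqref{eq.local},
$W_o^{-1}\le D\le(\int Z^{1/2}W_\theta\,d\theta)^2$. Thus (C2) implies that $D$
is finite and $\log D$ is integrable for large $n$.

The Jeffreys posterior density satisfies
$Z/D\le\min(ZW_o,W_\theta)\le Z^{1/2}W_oW_\theta$. Integrating \eqref{eq.aff},
and using $n\eps^2=n^{1/10}$ and Jensen's inequality, proves the lemma for
$u=0$. For general $u$ and $f\ge0$, use
$\Pi_uf\le\Pi_0(fe^{cr})\,\Pi_0(e^{cr})$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop.deriv}
Fix $c$, and let $u$, $w$ and $z$ be bounded in absolute value by $cr$. Suppose
that, for some $s\ge0$, vector $a$ and symmetric matrix $\Psi$,
\begin{align*}
|w|&\le s\,re^{cr}, & |z|&\le s^2r^2e^{cr} &&\text{on }\Theta,\\
|w-a^t\theta|&\le s\,r^2, & |z-\theta^t\Psi\theta|&\le s^2r^3 &&\text{for }r\le r_0 .
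\end{align*}
Then, uniformly in $u$, $w$, $z$ and $s$,
\[
\frac{d^2}{dt^2}R(u+tw)\Big|_{0}=\frac{a^tJa}{n^2}+O(s^2n^{-2.1}),\qquad
\frac{d}{dt}R(u+tz)\Big|_{0}=\frac{2\tr(J\Psi)}{n^2}+O(s^2n^{-2.1}).
\]
\end{proposition}

\begin{proof}
Call the two derivatives $R''$ and $R'$. Let $\Pi$ be $\Pi_u$ conditioned on
$\{r\le\eps\}$, let $\Cov$ refer to $\Pi$, and write $\bar\theta=\Pi\theta$ and
$\tilde f=f-\Pi f$. We first show that, in both problems,
\begin{equation}\label{eq.common}
\begin{split}
R''&=\E\big[\Cov(w,\theta)^tJ\,\Cov(w,\theta)
+\bar\theta^tJ\,\Cov(\tilde w^2,\theta)\big]+O(s^2n^{-2.1}),\\
R'&=\E\big[\bar\theta^tJ\,\Cov(z,\theta)\big]+O(s^2n^{-2.1}).
\end{split}
\end{equation}

\emph{Prediction.} Here $R(u)=\E\log D_n(u)-\E\log D_{n+1}(u)$, where
$D_n(u)=\int Ze^ud\theta$ for a sample of size $n$. By Lemma~\ref{lem.tails} we
may differentiate under the expectation and then condition both posteriors on
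$\{r\le\eps\}$. Up to a negligible multiple of $s^2$, this gives
\[
R'=\E[\Pi z-\Pi^yz],\qquad
R''=\E\big[(\Pi^yw-\Pi w)^2+\Pi\tilde w^2-\Pi^y\tilde w^2\big],
\]
where $\Pi^y$ is $\Pi$ updated by a new observation $y$.

Let $q(y)=\Pi\{p(y\g\theta)/p(y\g o)\}$, let $\dot\ell$ be the score of $y$ at
$o$, and suppose that $|f|\le F$ on $\{r\le\eps\}$. Since
$\E_y[q\,(\Pi^yf-\Pi f)]=0$,
\[
\E_y[\Pi f-\Pi^yf]=\E_y[(q-1)(\Pi^yf-\Pi f)].
\]
The event $M_o(y)>n^{1/20}$ has negligible probability, uniformly over parameter
values with $r\le\eps$. Off this event the likelihood ratio of $y$ is
$1+\theta^t\dot\ell+O(n^{1/10}\eps^2)$, so that
\[
q-1=\bar\theta^t\dot\ell+O(n^{1/10}\eps^2),\qquad
\Pi^yf-\Pi f=\Cov(f,\theta)^t\dot\ell+O(Fn^{1/10}\eps^2).
\]
As $\E_y\dot\ell\dot\ell^t=I$, it follows that
\begin{align*}
\E_y[\Pi f-\Pi^yf]&=\bar\theta^t\Cov(f,\theta)+O(Fn^{3/20}\eps^3),\\
\E_y(\Pi^yf-\Pi f)^2&=|\Cov(f,\theta)|^2+O(F^2n^{3/20}\eps^3).
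\end{align*}
Apply the first formula to $z$ and $\tilde w^2$, with $F=Cs^2\eps^2$, and the
second to $w$, with $F=Cs\eps$. Since $n^{3/20}\eps^5=n^{-2.1}$, we obtain
\eqref{eq.common}.

\emph{Estimation.} Let $\nabla$ act on the second argument of $L$. By uniform
convexity, the Bayes estimate $\delta$ is the unique solution of
$\Pi_u\nabla L(\theta,\delta)=0$, and $r(\delta)\le C\,\Pi_u|\nabla L(\theta,o)|$.
Put $f_0=f-\Pi_uf$. The covariant derivatives of $\delta$ along $u+tf$ satisfy
\begin{align*}
(\Pi_u\nabla^2L)\,\dot\delta&=-\Pi_u(f_0\nabla L),\\
(\Pi_u\nabla^2L)\,\ddot\delta&=-\Pi_u(f_0^2\nabla L)
-2\Pi_u(f_0\nabla^2L)\dot\delta-(\Pi_u\nabla^3L)(\dot\delta,\dot\delta).
\end{align*}
The required derivatives of $L(o,\delta)$ are therefore at most
$Cs^2(\Pi_ue^{Cr})^C$. By Lemma~\ref{lem.tails} we may differentiate under the
expectation, and discard the event $\Pi_u(e^{Cr}1_{\{r>\eps\}})>n^{-10}$.

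On the complement of this event, $r(\delta)=O(\eps)$. For $r(\theta)\le\eps$ we
then have $\nabla L(\theta,\delta)=J(\delta-\theta)+O(\eps^2)$ and
$\nabla^2L=J+O(\eps)$. For $f=w$ or $z$, with $F$ as above, this yields
\[
\delta=\bar\theta+O(\eps^2),\qquad
\dot\delta=\Cov(f,\theta)+O(F\eps^2),\qquad
\ddot\delta=\Cov(\tilde f^2,\theta)+O(F^2\eps^2).
\]
The first two derivatives of $L(o,\delta)$ are
$\langle\nabla L,\dot\delta\rangle$ and
$\nabla^2L(\dot\delta,\dot\delta)+\langle\nabla L,\ddot\delta\rangle$.
Substitution gives \eqref{eq.common}, with errors $O(s^2\eps^5)$.

\emph{Evaluation.} In \eqref{eq.common}, replace $w$ by $a^t\theta$ and $z$ by
$\theta^t\Psi\theta$, at a cost $O(s^2\eps^5)$. Let $\hat\theta$ be the average
score at $o$. By (C1), outside an event of negligible probability,
$|\hat\theta|\le\eps/2$, the average Hessian is $-I+O(\eps)$, and the average of
the $M_o(x_i)$ is bounded. On $\{r\le\eps\}$, the density of $\Pi$ is then that
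of $\mathrm N(\hat\theta,I/n)$ times $1+O(n\eps^3)$, and this normal law gives
negligible mass to $\{r>\eps\}$. Replacing $\Pi$ by the normal law costs
$O(s^2n\eps^7)=O(s^2n^{-2.15})$. Under the normal law,
\[
\bar\theta=\hat\theta,\qquad \Cov(w,\theta)=a/n,\qquad
\Cov(\tilde w^2,\theta)=0,\qquad \Cov(z,\theta)=2\Psi\hat\theta/n .
\]
Finally, $\E\hat\theta\hat\theta^t=I/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.general}]
An element of $G$ that moves $\theta$ to $o$ permutes the right-Haar priors, up
to constant factors. It turns $\pi_\alpha$ into the power mean whose weights are
the image of $\nu_\theta$. We may thus assume that $\theta=o$. Put
\[
w_b=u_b-\bar u_0,\qquad a_b=\nabla w_b(o),\qquad
s_b^2=\int|a_b-a_{b'}|^2\,\nu(db').
\]
Then $v=v_\alpha(o)=\int a_b^tJa_b\,d\nu$ and
$\int s_b^2\,d\nu=2\int|a_b|^2d\nu\le Cv$. By Lemma~\ref{lem.compare}, $w_b$
meets the conditions of Proposition~\ref{prop.deriv} with $s=Cs_b$. Taylor's
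formula gives
\[
R_n^H=R(\bar u_0+w_b)=R(\bar u_0)+\frac{d}{dt}R(\bar u_0+tw_b)\Big|_0
+\frac{a_b^tJa_b}{2n^2}+O(s_b^2n^{-2.1}).
\]
The first derivative is linear in $w_b$, and $\int w_b\,d\nu=0$. Integrating
over $b$, we find
\begin{equation}\label{eq.geo}
R(\bar u_0)=R_n^H-\frac{v}{2n^2}+O(vn^{-2.1}).
\end{equation}

For $\alpha\ne0$, let
$z=\bar u_\alpha-\bar u_0=\alpha^{-1}\log\int e^{\alpha w_b}d\nu$. Since
$\int w_b\,d\nu=0$ and $|w_b|\le Cr$,
\[
|z|\le\frac{|\alpha|}{2}\int w_b^2e^{|\alpha w_b|}d\nu\le Cv\,r^2e^{Cr},\qquad
z=\frac\alpha2\int(a_b^t\theta)^2d\nu+O(vr^3)\quad(r\le r_0).
\]
Apply Proposition~\ref{prop.deriv} along $\bar u_0+tz$, $0\le t\le1$, with
$s^2=Cv$ and $\Psi=\frac\alpha2\int a_ba_b^t\,d\nu$. This gives
$R(\bar u_\alpha)-R(\bar u_0)=\alpha v/n^2+O(vn^{-2.1})$, which together with
\eqref{eq.geo} proves the theorem.
\end{proof}

\subsection{Examples}

\begin{example}\label{ex.t}
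{\bf Multivariate normal and Student distributions.} Let $\theta=(\mu,\Sigma)$
in dimension $p$, with known degrees of freedom in the Student case. Take $G$ to
be the affine group and $H$ its triangular subgroup, so that (C3) holds. The
derivatives of the log density are bounded in $x$ for the Student model and
polynomial for the normal model, which gives (C1).

On bounded sets, (C2) follows from identifiability and positive information. For
large $r$, put $\kappa=\max(\|\Sigma\|,\|\Sigma^{-1}\|)$ and note that
$r\le C\log(2+\kappa+|\mu|)$. If $\kappa\ge|\mu|$, project the observation on an
eigenvector with eigenvalue $\kappa^{\pm1}$; otherwise project it on $\mu$. In
either case an interval separates the two projected distributions with error
probabilities $O\{(\kappa+|\mu|)^{-c}\}$, and (C2) follows.

Hence, for $p\ge2$ and large $n$, every nontrivial geometric average improves on
the right-Haar priors for prediction, and every nontrivial arithmetic average is
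worse. This includes the two priors in \eqref{eq.AG}.
\end{example}

\begin{example}
{\bf Cauchy distribution (continued).} Here $G=SL(2,\mathbb R)$ acts by
M\"obius transformations on $x$ and on $\mu+i\sigma$. Conditions (C1) and (C2)
were checked in Example~\ref{ex.t}, and $G$ is reductive. The information metric
is hyperbolic, so squared information distance is a loss of type (E). The
geometric average of the right-Haar priors for $x$ and $1/x$ is
\[
\pi(\mu,\sigma)=\frac{1}{\sigma\sqrt{\mu^2+\sigma^2}} .
\]
For all large $n$ it has smaller risk than $\sigma^{-1}$ at every
$(\mu,\sigma)$, both for this loss and for prediction. So even in a
location-scale family, averaging can improve on the usual overall prior.
\end{example}

\section{The multivariate normal problem}\label{sec.normal}

\subsection{The averaged priors and their risks}

Let $S$ be Wishart with $n$ degrees of freedom and $p\times p$ scale matrix
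$\Sigma=\Omega^{-1}$, where $p\ge2$. This covers a normal sample of size $n+1$
with a constant prior on the unknown mean. Under Stein's loss,
\[
L(\Sigma,\delta)=\tr(\delta\Omega)-\log\det(\delta\Omega)-p,
\]
the Bayes estimate is $\delta=\Gamma^{-1}$, where $\Gamma=\E[\Omega\g S]$. This
loss is not uniformly convex, and the argument below is independent of
Theorem~\ref{th.general}.

The right-Haar priors are indexed by flags $b$, that is, nested sequences of
subspaces of dimensions $1,\ldots,p$. If the columns of $V_k$ are an orthonormal
basis of the $k$th subspace, the prior is
\[
e^{u_b(\Omega)}\det(\Omega)^{-(p+1)/2}\,d\Omega
=\prod_{k=1}^p\det(V_k^t\Omega V_k)^{-1}\,d\Omega .
\]
Its Bayes rule is the triangular estimator of \citet{JS61}, whose constant risk
$R_n^H$ is the minimax risk. Define
\[
P_k=V_kV_k^t,\quad T_k=V_k(V_k^t\Omega V_k)^{-1}V_k^t,\quad Q_k=\Omega T_k,\quad
B_b=(p-1)I-2\sum_{k<p}Q_k ,
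\]
and let $A_b$ be the value of $B_b$ at $\Omega=I$. Differentiation gives
\begin{equation}\label{eq.diff}
du_b=\tfrac12\tr(\Omega^{-1}B_b\,d\Omega),\qquad dQ_k=(I-Q_k)\,d\Omega\;T_k .
\end{equation}
The matrices $\Omega^{1/2}T_k\Omega^{1/2}$ are nested orthogonal projections.
Thus $\Omega^{-1/2}B_b\Omega^{1/2}$ is symmetric, with eigenvalues $a_i=2i-p-1$.
In an orthonormal basis adapted to $b$, we have
$A_b=\mathrm{diag}(a_1,\ldots,a_p)$, while $Q_k-P_k$ and $B_b-A_b$ are strictly
lower triangular.

We write $\tr(X)^2$ for $\tr(X^2)$. For Stein's loss the dispersion is
$v_\alpha=\int\tr(B_b-B)^2$, where $B=\int B_b$ and both integrals use the local
weights.

\begin{theorem}\label{th.normal}
For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ with the
following property. If $p\ge2$, $n\ge C_\epsilon p$ and $\alpha\in\{0,1\}$, then
for all $\nu$ and $\Sigma$ the risk under Stein's loss satisfies
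\[
\Big|R_n(\Sigma,\pi_\alpha)-R_n^H-\Big(\alpha-\frac12\Big)
\frac{\E_\Sigma v_\alpha(S/n)}{n^2}\Big|
\le\epsilon\,\frac{\E_\Sigma v_\alpha(S/n)}{n^2},
\]
where $v_\alpha(S/n)$ is the dispersion at the sample covariance matrix. In this
range, every nontrivial geometric average has risk strictly below the minimax
risk at every $\Sigma$, and every nontrivial arithmetic average has risk
strictly above it.
\end{theorem}

\begin{example}\label{ex.overall}
{\bf An overall prior in dimension $p$.} The geometric average over the $p!$
orderings of the variables is
\begin{equation}\label{eq.overall}
\pi^o(d\Omega)=\prod_{\emptyset\ne\mathcal I\subset\{1,\ldots,p\}}
\det(\Omega_{\mathcal I})^{-1/\binom{p}{|\mathcal I|}}\;d\Omega ,
\end{equation}
where $\Omega_{\mathcal I}$ is a principal submatrix. This prior is unaffected
by the labels and the units of the variables, and it reduces to $\pi^G$ when
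$p=2$. It is minimax under Stein's loss for $n\ge C_{1/4}\,p$.
\end{example}

\subsection{Two bounds that are free of the dimension}

Let $|\cdot|$ be the Frobenius norm, $\|\cdot\|$ the operator norm, and
$\kappa=\max(\|\Omega\|,\|\Omega^{-1}\|)$. Each of $Q_k$, $I-Q_k$ and $T_k$ has
operator norm at most $\kappa$, and $\|B_b\|\le p\kappa$. In the rest of this
section, $C$ and the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem.harnack}
For any two flags and any $\Omega$,
\[
\kappa^{-2}|A_b-A_{b'}|^2\le\tr(B_b-B_{b'})^2\le\kappa^2|A_b-A_{b'}|^2 .
\]
\end{lemma}

\begin{proof}
Let primes refer to $b'$. Since $\tr(Q_kQ_l)=\min(k,l)$,
\[
\tr(B_b-B_{b'})^2=8\sum_{k,l<p}d_{kl},\qquad d_{kl}=\min(k,l)-\tr(Q_kQ'_l).
\]
By symmetry, suppose that $k\le l$, and put $X=(I-P'_l)P_k$. At $\Omega=I$ we
have $d_{kl}=|X|^2$. By \eqref{eq.diff}, the derivative there in a symmetric
direction $Y$ is
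\[
-\tr\big[Y\{P_kP'_l(I-P_k)+P'_lP_k(I-P'_l)\}\big]=\tr\{Y(XX^t-X^tX)\}.
\]
Its absolute value is at most $2\|Y\|d_{kl}$. By invariance under congruence,
the same bound holds at any $\Omega$, with $\Omega^{-1/2}Y\Omega^{-1/2}$ in
place of $Y$. Now integrate along the powers of $\Omega$, with exponent running
from $0$ to $1$.
\end{proof}

Let $\Pi_b$ be the right-Haar posterior given $S=nI$, and put
$s_b^2=\int|A_b-A_{b'}|^2\,\nu(db')$.

\begin{lemma}\label{lem.post}
Let $0<\eta<1/10$, and let $\Pi$ be the posterior given $S=nI$ under a geometric
average. If $n/p$ exceeds a constant depending only on $\eta$, then
\begin{itemize}
\item[(i)] $\Pi\kappa^8\le1+\eta$;
\item[(ii)] $|\Pi F-\Pi_bF|\le C\Lambda s_b/n$ for every smooth matrix function
$F$ with $|dF|\le\Lambda\kappa^3|d\Omega|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $n\Omega=XX^t$ with $X$ lower triangular. Under the Jeffreys
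posterior, Bartlett's decomposition shows that the squared lengths of the first
and last columns are $\chi^2_{n+p-1}$ and $\chi^2_{n-p+1}$. Each is independent
of the direction of its column and of the other columns. By \eqref{eq.diff}, the
derivative of $\bar u_0$ in the logarithm of either squared length is at most
$(p-1)/2$ in absolute value.

The first squared length is at least $n\Omega_{11}$, and the last equals
$n/(\Omega^{-1})_{pp}$. A likelihood ratio comparison and a rotation thus show
that, under $\Pi$ and for every unit vector $e$,
\[
n\,e^t\Omega e\le_{\rm st}\chi^2_{n+2p},\qquad
n/(e^t\Omega^{-1}e)\ge_{\rm st}\chi^2_{n-2p}.
\]
The sphere has a $\zeta$-net of at most $(3/\zeta)^p$ points. The norm of a
positive definite matrix is at most $(1-2\zeta)^{-1}$ times the maximum of its
quadratic form on the net. Also, the tail of $\chi^2_N/N$ beyond $x$, on either
side of $1$, has probability at most $(xe^{1-x})^{N/2}$. A union bound, with
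$\zeta$ small and then $n/p$ large, proves (i), and likewise for any other fixed
power of $\kappa$.

(ii) The Euclidean Hessian of the negative log posterior density, in direction
$Y$, is
\[
\frac{n-2}{2}\tr(\Omega^{-1}Y)^2-\int\sum_{k<p}\tr(T_kY)^2\,d\nu
\ \ge\ \frac{n-2p}{2}\tr(\Omega^{-1}Y)^2 .
\]
For a density $e^{-V}$ on a convex set with $\nabla^2V>0$, the inequality of
\citet{BL76} states that
$\Var f\le\E\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle$. Here it gives
\[
\Var f\le\frac{2}{n-2p}\,\E\tr(\Omega\nabla f)^2 .
\]
This applies to each of the geometric averages $u_b+t(\bar u_0-u_b)$,
$0\le t\le1$. Under each, $\bar u_0-u_b$ has variance at most $Cs_b^2/n$, by
\eqref{eq.diff}, Lemma~\ref{lem.harnack} and (i). If $|M|=1$, then $\tr(MF)$ has
variance at most $C\Lambda^2/n$. The derivative in $t$ of the posterior mean of
$\tr(MF)$ is the covariance of these two functions, and (ii) follows.
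\end{proof}

\subsection{Proof of Theorem \ref{th.normal}}

Fix a small $\eta$, and take $n/p$ so large that Lemma~\ref{lem.post} applies
and $p/n\le\eta$.

\medskip
\emph{Step 1: an unbiased estimate of risk.} The Stein--Haff identity
\citep{Haf79} states that
\begin{equation}\label{eq.haff}
\E\tr(\delta\Sigma^{-1})=\E\big[2\operatorname{div}\delta+(n-p-1)\tr(S^{-1}\delta)\big],
\qquad\operatorname{div}\delta=\sum_{i\le j}\frac{\partial\delta_{ij}}{\partial s_{ij}} .
\end{equation}
It is valid for $n\ge p$ if $\delta$ is smooth, $0\le\delta\le CS$, and
$\operatorname{div}\delta$ is bounded. Indeed, the vector field $\delta$ then
has bounded length in the complete metric $\tr(S^{-1}dS)^2$, so integration by
parts leaves no boundary term.

Differentiating the posterior mean gives
$2\operatorname{div}\delta=\E[\tr\{\delta(\Omega-\Gamma)\}^2\g S]$. Up to a
constant that does not depend on the prior, the risk is thus the expectation of
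\[
U=\E[\tr\{\delta(\Omega-\Gamma)\}^2\g S]+(n-p-1)\tr(S^{-1}\delta)-p+\log\det(\Gamma S/n).
\]
By congruence, it is enough to study $U$ at $S=nI$, with $\nu$ replaced by the
transported local weights. By rotational symmetry, the right-Haar priors then
have equal marginal likelihoods, so the posterior for $\alpha=1$ is
$\int\Pi_b\,d\nu$. For both values of $\alpha$, Lemma~\ref{lem.post}(i) verifies
the conditions for \eqref{eq.haff}.

Put $\bar A=\int A_b\,d\nu$ and
$v=\int|A_b-\bar A|^2d\nu=\frac12\int s_b^2\,d\nu$, and let $U^H$ be the value
of $U$ for a right-Haar prior. It remains to prove that
\begin{equation}\label{eq.goal}
n^2(U-U^H)=(\alpha-\tfrac12)v+O(\eta v).
\end{equation}
From now on, $\E$ denotes posterior expectation. Let $\E^b$ mean $\E$ if
$\alpha=0$, and expectation under $\Pi_b$ if $\alpha=1$. In both cases,
$\E=\int\E^b\,d\nu$.

\medskip
\emph{Step 2: an exact formula.} Let $\xi_M$ denote differentiation along the
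field $M\Omega+\Omega M^t$, whose flow preserves the Jeffreys prior. For a
geometric average, integration by parts and \eqref{eq.diff} give
\begin{equation}\label{eq.parts}
n\E[\tr\{M(\Omega-I)\}f]=\E[\tr(MB)f+\xi_Mf].
\end{equation}
For an arithmetic average we apply this to each $\Pi_b$ and integrate. Taking
$f=1$ shows that
\[
\Gamma=I+A/n,\qquad A=\int\E^bB_b\,d\nu,\qquad\|A\|\le2p .
\]
Next use \eqref{eq.parts} with $f=\tr\{N(\Omega-I)\}$, and then with $N$ in
place of $M$ and $f=\tr(MB)$. This yields
\[
n^2\E[\tr\{M(\Omega-I)\}\tr\{N(\Omega-I)\}]
=n\tr\{N(M\,\E\Omega+\E\Omega\,M^t)\}+\E[\tr(MB)\tr(NB)+\xi_N\tr(MB)].
\]
Set $M=\delta e_ie_j^t\delta$ and $N=e_je_i^t$, and sum over $i$ and $j$. The
first term on the right contributes $n(p+1)\tr\delta$. The last is evaluated
from $\xi_NQ_k=(I-Q_k)(NQ_k+\Omega N^tT_k)$. With
$\ell(\Gamma)=\tr\Gamma^{-1}+\log\det\Gamma-p$, we arrive at
\begin{equation}\label{eq.exact}
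n^2U=n^2\ell(\Gamma)+\int\E^b\Phi_b\,d\nu-\tr(\delta A)^2
-(1-\alpha)\,\E\int\tr\{\delta(B_b-B)\}^2d\nu ,
\end{equation}
where
\[
\Phi_b=\tr(\delta B_b)^2-2\sum_{k<p}\Big[\tr(\delta Q_k)\tr\{\delta(I-Q_k)\}
+\tr\{\delta(I-Q_k)\Omega\,\delta\,T_k\}\Big].
\]

\medskip
\emph{Step 3: removing the dependence on $\Omega$.} Put $\Gamma_b=I+A_b/n$,
$\delta_b=\Gamma_b^{-1}$ and
\[
\Delta_b=\delta-\delta_b=\frac1n\,\delta(A_b-A)\delta_b,\qquad
q_b(\delta)=\sum_{k<p}\tr(\delta P_k)\tr\{\delta(I-P_k)\}.
\]
The symmetric matrix $(I-Q_k)\Omega$ annihilates the range of $T_k$, and
$\delta_b$ preserves this range. So $\delta$ can be replaced by $\Delta_b$ in
both places in the last trace of $\Phi_b$. Expand the other terms about
$\delta_b$, using the triangular forms of $B_b$ and $Q_k$. The result is
\begin{equation}\label{eq.Phi}
\Phi_b=\tr(\delta A_b)^2-2q_b(\delta)+\tr(\Delta_bF_b)+O(p^2\kappa^2|\Delta_b|^2),
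\end{equation}
where
\[
F_b=2(B_b\delta_bB_b-A_b\delta_bA_b)-2\sum_{k<p}\tr\{\delta_b(I-2P_k)\}(Q_k-P_k).
\]

In the basis adapted to $b$, both $F_b$ and $B_b-A_b$ are strictly lower
triangular. They are also equivariant under sign changes of the coordinates,
which preserve $\Pi_b$. Their means under $\Pi_b$ are therefore zero. By
\eqref{eq.diff} they satisfy the condition of Lemma~\ref{lem.post}(ii), with
$\Lambda=Cp^2$ and $\Lambda=Cp$ respectively. Hence
\begin{equation}\label{eq.small}
|\E^bF_b|\le Cp^2s_b/n,\qquad|\E^b(B_b-A_b)|\le C\eta s_b .
\end{equation}
The second bound gives $|A-\bar A|\le C\eta\sqrt v$, so that
\begin{equation}\label{eq.Adisp}
\int|A_b-A|^2d\nu=v+O(\eta^2v),\qquad\int|\Delta_b|^2d\nu\le Cv/n^2 .
\end{equation}
It follows from \eqref{eq.Phi}--\eqref{eq.Adisp} that
\begin{equation}\label{eq.Phimean}
\int\E^b\Phi_b\,d\nu=\int\{\tr(\delta A_b)^2-2q_b(\delta)\}\,d\nu+O(\eta^2v).
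\end{equation}
If $\nu$ is a point mass, then $v=0$ and $A=A_b$. Thus
$n^2U^H=n^2\ell(\Gamma_b)-2q_b(\delta_b)$, which is free of $b$.

\medskip
\emph{Step 4: cancellation of the linear terms.} Let $\phi$ have Lipschitz
constant $\Lambda$ on $[-2p,2p]$. Expansion in the eigenbases of $A$ and $A_b$
shows that $|\phi(A)-\phi(A_b)|\le\Lambda|A-A_b|$. By triangularity,
$\tr\{(B_b-A_b)\phi(A_b)\}=0$. Hence, by \eqref{eq.small},
\begin{equation}\label{eq.cancel}
\tr\{(A-\bar A)\phi(A)\}
=\int\tr\big[\E^b(B_b-A_b)\{\phi(A)-\phi(A_b)\}\big]d\nu=O(\Lambda\eta v).
\end{equation}

First take $\phi(A)=\delta A\delta$, for which $\Lambda\le C$. Since
$\|\delta-I\|=O(\eta)$,
\begin{equation}\label{eq.t1}
\int\tr(\delta A_b)^2d\nu-\tr(\delta A)^2
=\int\tr\{\delta(A_b-A)\}^2d\nu+2\tr\{(\bar A-A)\delta A\delta\}=v+O(\eta v).
\end{equation}
The gradient of $\ell$ at $\Gamma$ is $\delta A\delta/n$. Between $\Gamma$ and
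$\Gamma_b$, its Hessian in direction $Y$ is $\{1+O(\eta)\}|Y|^2$. Taylor's
formula, \eqref{eq.Adisp} and \eqref{eq.cancel} then give
\begin{equation}\label{eq.t2}
n^2\int\{\ell(\Gamma)-\ell(\Gamma_b)\}\,d\nu=-\tfrac12v+O(\eta v).
\end{equation}

In the adapted basis, $q_b(\delta)=\sum_{i<j}(j-i)\delta_{ii}\delta_{jj}$.
Therefore
\[
q_b(\delta)-q_b(\delta_b)=\frac1n\tr\{\delta(A_b-A)\delta_b\psi(A_b)\}+O(p^2|\Delta_b|^2),
\qquad\psi(a)=\frac12\sum_j\frac{|a-a_j|}{1+a_j/n}.
\]
The functions $\psi(a)/(1+a/n)$ and $\psi(a)/(1+a/n)^2$ have Lipschitz constants
at most $Cp$. We may thus replace $\delta_b\psi(A_b)$ by $\delta\psi(A)$, at a
cost $O(\eta|A_b-A|^2)$. Integrating over $b$ and applying \eqref{eq.cancel}, we
obtain
\begin{equation}\label{eq.t3}
\int\{q_b(\delta)-q_b(\delta_b)\}\,d\nu=O(\eta v).
\end{equation}

Finally, let $\alpha=0$. By Lemma~\ref{lem.harnack}, $\int\tr(B_b-B)^2d\nu$ lies
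between $\kappa^{-2}v$ and $\kappa^2v$. Moreover,
$|B_b-B|^2\le\kappa^2\tr(B_b-B)^2$. Lemma~\ref{lem.post}(i) now gives
\begin{equation}\label{eq.t4}
\E\int\tr\{\delta(B_b-B)\}^2d\nu=v+O(\eta v).
\end{equation}
Substituting \eqref{eq.Phimean} and \eqref{eq.t1}--\eqref{eq.t4} in
\eqref{eq.exact}, we find that
\[
n^2(U-U^H)=-\tfrac12v+v-(1-\alpha)v+O(\eta v).
\]
This is \eqref{eq.goal}. Taking $\eta$ to be a small multiple of $\epsilon$
completes the proof.\qed

\section{The bivariate normal problem}\label{sec.biv}

For the prior $\pi^G$ of Example~\ref{ex.biv}, the unbiased estimate of risk can
be computed in closed form, and it suffices that $S$ be nonsingular.

\begin{theorem}\label{th.biv}
Let $p=2$ and $n\ge2$. Under Stein's loss, the Bayes estimator for
$\pi^G=\{\sigma_1\sigma_2(1-\rho^2)\}^{-1}$ has risk strictly below $R_n^H$ at
every $\Sigma$. It is therefore minimax and dominates the Bayes estimator for
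every right-Haar prior.
\end{theorem}

\begin{proof}
Let $t$ be the sample correlation, $x=t^2$ and $c=(n+1)/2$. The prior is
$\det(\Omega)^{-1}(\Omega_{11}\Omega_{22})^{-1/2}d\Omega$. Expand
$\exp(-s_{12}\Omega_{12})$ in the likelihood, integrate term by term, and apply
Euler's transformation. The integrated likelihood is proportional to
\[
(s_{11}s_{22})^{-n/2}\,{}_2F_1(\tfrac n2,\tfrac n2;c;x)
=\det(S)^{-n/2}(1-x)^{1/2}F(x),\qquad F={}_2F_1(\tfrac12,\tfrac12;c;\cdot).
\]
Put
\[
y=2(1-x)F'/F,\qquad h=t(1-y),\qquad \omega=(1-x)\,dh/dt,\qquad D=n^2-h^2 .
\]
If $F=\sum F_kx^k$, then $y/2$ is the mean of $1-c+(c-\frac12)^2/(k+c)$ under
weights proportional to $F_kx^k$. This sequence decreases in $k$, so
$dy/dx\le0$ and $0<y\le y(0)=1/(n+1)$. The hypergeometric equation
$x(1-x)F''+(c-2x)F'=F/4$ becomes
\[
2x(1-x)\,dy/dx=1-h^2-(n+1)y .
\]
Consequently,
\begin{equation}\label{eq.riccati}
0<1-h^2\le(n+1)y,\qquad \omega=y(n-x+xy)>0,\qquad h^2-th-\omega=-ny .
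\end{equation}

The posterior mean $\Gamma$ is $-2$ times the gradient in $S$ of the log
integrated likelihood. It follows that $\Gamma S$ has eigenvalues $n\pm h$, and
that
\[
\delta_{ii}=\frac{n-th}{D}\,s_{ii},\qquad
\delta_{12}=\frac{nt-h}{D}\,\sqrt{s_{11}s_{22}} .
\]
Hence
\[
\tr(S^{-1}\delta)=\frac{2n}{D},\qquad
\operatorname{div}\delta=\frac{3n-th}{D}-\frac{\omega(n^2+h^2)}{D^2},
\]
and \eqref{eq.haff} applies. A right-Haar rule has
$\E\tr(\delta\Sigma^{-1})=2$ and $\det(\Gamma S)=n^2-1$. The difference in risk
is therefore the expectation of
\[
\frac{2(h^2-th)}{D}-\frac{2\omega(n^2+h^2)}{D^2}+\log\Big(1+\frac{1-h^2}{n^2-1}\Big).
\]
By \eqref{eq.riccati}, this is strictly less than
\[
-\frac{2ny}{D}+\frac{y}{n-1}\le y\Big(\frac1{n-1}-\frac2n\Big)\le0 .\qedhere
\]
\end{proof}

\citet[Section 4.4]{BBS15} also consider the uniform arithmetic average over all
rotations, which they identify with $\pi^A$. When the Jacobian between the
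rotated and the original parameters is included, this average is instead
$\det(\Omega)^{-3/2}d\Omega$, because $(e^t\Omega e)^{-1}$ has mean
$\det(\Omega)^{-1/2}$ over unit vectors $e$. Both priors are arithmetic averages,
so Theorems~\ref{th.general} and~\ref{th.normal} support their negative verdict
in either case.

\section{Discussion}\label{sec.disc}

The behavior of the two averages in the bivariate normal model is an instance of
a general law. In the regular invariant problems of Section~\ref{sec.general},
with enough data, it is better to average the right-Haar priors geometrically
than to choose one of them. It is also better to choose one than to average them
arithmetically. The weights affect where the gain or loss is largest, but not
its sign. Placing a hyperprior on the right-Haar priors produces an arithmetic
average, so this version of the hierarchical approach fails for every
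nondegenerate proper hyperprior.

Every power mean of order below $1/2$ eventually gains. The geometric mean has
the further advantage that it does not depend on normalizing constants. With
weights chosen to respect the symmetries that matter in the application, as in
\eqref{eq.overall}, it is a natural overall prior.

Our results have several limits. They concern risk, and do not establish
frequentist coverage for individual parameters or admissibility of the averaged
prior. The threshold $n_0$ in Theorem~\ref{th.general} and the constant
$C_\epsilon$ in Theorem~\ref{th.normal} have not been evaluated, and only
Theorem~\ref{th.biv} reaches the smallest sample size. At $\alpha=1/2$ the
leading term vanishes, and we do not determine the sign of the difference in
risk.

\begin{thebibliography}{99}

\bibitem[Berger et~al.(2015)]{BBS15}
Berger, J.~O., Bernardo, J.~M., and Sun, D. (2015).
Overall objective priors. \emph{Bayesian Analysis}, 10, 189--221.

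\bibitem[Berger and Sun(2008)]{BS08}
Berger, J.~O. and Sun, D. (2008).
Objective priors for the bivariate normal model.
\emph{Annals of Statistics}, 36, 963--982.

\bibitem[Brascamp and Lieb(1976)]{BL76}
Brascamp, H.~J. and Lieb, E.~H. (1976).
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems,
including inequalities for log concave functions, and with an application to the
diffusion equation. \emph{Journal of Functional Analysis}, 22, 366--389.

\bibitem[Brown(1979)]{Bro79}
Brown, L.~D. (1979).
A heuristic method for determining admissibility of estimators, with
applications. \emph{Annals of Statistics}, 7, 960--994.

\bibitem[Datta and Liseo(2015)]{DL15}
Datta, G.~S. and Liseo, B. (2015).
Comment on article by Berger, Bernardo, and Sun.
\emph{Bayesian Analysis}, 10, 237--241.

\bibitem[Eaton and Sudderth(2002)]{ES02}
Eaton, M.~L. and Sudderth, W.~D. (2002).
Group invariant inference and right Haar measure.
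\emph{Journal of Statistical Planning and Inference}, 103, 87--99.

\bibitem[Gerard and Hoff(2015)]{GH15}
Gerard, D. and Hoff, P. (2015).
Equivariant minimax dominators of the MLE in the array normal model.
\emph{Journal of Multivariate Analysis}, 137, 32--49.

\bibitem[Haff(1979)]{Haf79}
Haff, L.~R. (1979).
An identity for the Wishart distribution with applications.
\emph{Journal of Multivariate Analysis}, 9, 531--544.

\bibitem[Hartigan(1998)]{Har98}
Hartigan, J.~A. (1998).
The maximum likelihood prior. \emph{Annals of Statistics}, 26, 2083--2103.

\bibitem[Ibragimov and Has'minskii(1981)]{IH81}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981).
\emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[James and Stein(1961)]{JS61}
James, W. and Stein, C. (1961).
Estimation with quadratic loss. In \emph{Proceedings of the Fourth Berkeley
Symposium on Mathematical Statistics and Probability}, volume~1, 361--379.

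\bibitem[Knapp(2002)]{Kna02}
Knapp, A.~W. (2002).
\emph{Lie Groups Beyond an Introduction}, 2nd edition. Birkh\"auser.

\bibitem[Komaki(2006)]{Kom06}
Komaki, F. (2006).
Shrinkage priors for Bayesian prediction.
\emph{Annals of Statistics}, 34, 808--819.

\bibitem[Komaki(2009)]{Kom09}
Komaki, F. (2009).
Bayesian predictive densities based on superharmonic priors for the
2-dimensional Wishart model.
\emph{Journal of Multivariate Analysis}, 100, 2137--2154.

\bibitem[Liang and Barron(2004)]{LB04}
Liang, F. and Barron, A. (2004).
Exact minimax strategies for predictive density estimation, data compression,
and model selection.
\emph{IEEE Transactions on Information Theory}, 50, 2708--2726.

\bibitem[McCullagh(1992)]{McC92}
McCullagh, P. (1992).
Conditional inference and Cauchy models. \emph{Biometrika}, 79, 247--259.

\bibitem[Oda and Komaki(2023)]{OK23}
Oda, H. and Komaki, F. (2023).
Enriched standard conjugate priors and the right invariant prior for Wishart
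distributions. \emph{Journal of Multivariate Analysis}, 193. arXiv:2101.04919.

\bibitem[Sun and Berger(2007)]{SB07}
Sun, D. and Berger, J.~O. (2007).
Objective Bayesian analysis for the multivariate normal model.
In \emph{Bayesian Statistics 8}. Oxford University Press.

\bibitem[Takemura(1984)]{Tak84}
Takemura, A. (1984).
An orthogonally invariant minimax estimator of the covariance matrix of a
multivariate normal population.
\emph{Tsukuba Journal of Mathematics}, 8, 367--376.

\end{thebibliography}

\end{document}
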